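# Learning Belief Networks in Pseudo Independent Domains with Optimal Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

A *pseudo independent* (PI) submodel hides a collective dependence behind marginal independences, which are marked by colored links. Hu and Xiang stated that a search of $O(N^{2k+2})$ steps finds an I-map of an $N$-variable domain if each PI submodel has at most $k$ colored links. We show that their search can fail for every $k\ge3$, and we propose a replacement. We call a link black if its dependence survives conditioning, and colored otherwise. If each factor of the model has at most $k$ colored links, the new algorithm returns a minimal chordal I-map after $O(tN^m)$ tests, where $m=\lfloor(1+\sqrt{8k+1})/2\rfloor$ and $t$ is the size of its largest test. For strictly positive decomposable models, $t$ is bounded in terms of $m$, the number of values per variable and the strength of the black links. The exponent $m$ is optimal for learners that inspect marginals of bounded size. For models of bounded degree, a variant attains the same exponent from $O(\log N)$ cases, even when some probabilities are zero.

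## 1 INTRODUCTION

A search that adds one link at a time cannot detect a dependence that appears only when several variables are seen together. PI models are the standard example [19]. Hu and Xiang [7] proposed the multi-link search ML for such domains. Their main theorem (Theorem 5 of [7]) says that ML with lookahead $k$ returns an I-map if no embedded PI submodel has more than $k$ colored links. Their bound on the search is $O(N^{2k+2})$ steps. Later work considered interacting submodels [17] and lowered the cost of each step [18].

Other methods cope with PI submodels at a cost governed by different parameters. Methods for Markov networks with bounded potentials take time $\tilde O(N^r)$ [5] or $N^{O(r)}$ [9], where $r$ is the number of variables in the largest factor. The exponent grows with the degree in [3], and with the clique size in [4]. In the Markov blanket searches of [12, 13], it grows with the number of variables that must be examined jointly. Two questions remain. Is a bound on colored links enough for learning, whatever the size of the submodels? If so, what is the right exponent?

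In this paper, we answer both. ML can fail even when every submodel has three colored links. Moreover, if colors are defined by marginal independence alone, no learner using small marginals has an exponent that depends only on $k$. The proof in [7] presumes that a single link search finds every black link. We therefore call a link black only if conditioning cannot hide it.

With this convention, we give an algorithm that returns a *minimal* chordal I-map, and we lower the exponent from $2k+2$ to about $\sqrt{2k}$, which is optimal. The algorithm does not actually need a bound on the number of colored links. For example, if they form no triangle, the exponent is 2 however many there are.

Section 2 gives the definitions. Section 3 shows how ML fails and presents the new algorithm. Its correctness is proved in section 4, and its complexity and the lower bounds in section 5. Section 6 treats learning from a finite dataset.

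## 2 BACKGROUND

Let $M$ be a probabilistic domain model (PDM) with distribution $P$ over a set $V$ of $N$ variables, each with at most $q$ values. We write $H$ for entropy and $I(A;B|S)$ for conditional mutual information, using natural logarithms. In $I(v;B|S)$, the variable $v$ is understood to be removed from $B$. A *test* compares such a quantity with a threshold, and its *size* is the number of variables involved. Tests are exact until section 6.

An undirected graph is an *I-map* if each of its separations is a conditional independence of $M$. A chordal I-map is a *minimal chordal I-map* if no proper chordal subgraph on $V$ is an I-map. A clique is a maximal complete set. We use the following standard facts [11, 15, 16].

**(F1)** If $P$ is a product of nonnegative functions on complete sets of $G$, then $G$ is an I-map. If $G$ is a chordal I-map and a junction tree of $G$ is rooted at any clique, then $P$ is the marginal of the root times the conditionals of the other cliques given their parent separators.

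**(F2)** A strictly positive PDM has a unique minimal I-map $G_M$, which is contained in every I-map. It links the pairs that are dependent given all other variables.

**(F3)** A graph is chordal iff its nodes can be ordered so that the later neighbors of each node form a complete set. Equivalently, its nodes and links are covered by a tree of complete sets in which the sets containing any given node form a subtree. Every complete set then lies within one set of the tree. A nonempty chordal graph has a *simplicial* node, that is, one whose neighbors form a complete set.

**(F4)** Deleting a link from a chordal graph $G$ preserves chordality iff the common neighbors of its ends form a complete set. If $G'$ is a proper chordal subgraph of $G$ on the same nodes, some link of $G$ outside $G'$ has this property.

A set of variables is *collectively dependent* if the distribution of each proper part, given the rest of the set, cannot be obtained by conditioning on less. In [7], an embedded PI submodel is a collectively dependent set of at least three variables with a partition such that variables in different parts are pairwise marginally independent. The partition must extend to the whole domain, and links between parts are colored. We use the factors of $P$ in the role of submodels, and we take conditioning into account in the coloring.

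**Definition 1 (Factorization)** *A **factorization** of $M$ is an expression $P(x)=\prod_{e\in E}\psi_e(x_e)$ with $\psi_e\ge0$, where $E$ is a family of distinct subsets of $V$ called **scopes**.*

Scopes may overlap or be nested to any depth. By (F1), the cliques of any chordal I-map can serve as scopes. The learner is not told the factorization.

**Definition 2 (Black and colored links)** *Let $\delta\ge0$. A pair $\{u,v\}$ is a **black link** at level $\delta$ if $I(u;v|S)>\delta$ for every $S\subseteq V\setminus\{u,v\}$. Any other pair within a scope is a **colored link**. The set $b(v)$ consists of $v$ and the variables joined to it by black links.*

**Definition 3 (Spread)** *The **spread** of a factorization at level $\delta$ is the least $m\ge2$ such that, for every scope $e$ and every $v\in e$, there are variables $u_1,\dots,u_{m-1}$, not necessarily distinct, with*
$$e\subseteq b(v)\cup b(u_1)\cup\dots\cup b(u_{m-1}).$$

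**Proposition 4** *Let $m\ge2$. If no scope contains $m+1$ variables joined pairwise by colored links, the spread is at most $m$. In particular, if each scope has at most $k\ge1$ colored links, the spread is at most*
$$m(k)=\left\lfloor \frac{1+\sqrt{8k+1}}{2}\right\rfloor .$$

Proof:

Extend $\{v\}$ to a maximal subset of $e$ whose pairs are all colored. This subset has at most $m$ members. By maximality, every other variable of $e$ has a black link to one of them. For the second claim, $m(k)$ is the largest $m$ with $\binom m2\le k$. □

## 3 THE LEARNING ALGORITHM

ML starts from the empty graph and tries sets of one link, two links, and so on up to $k$, with backtracking to smaller sets. It accepts a set only if the new graph is chordal, the new links lie in one clique, and the entropy of the network falls by more than a threshold. This entropy is the sum of the clique entropies minus the sum of the separator entropies.

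Auvray and Wehenkel [1] observed that a single link search over chordal graphs can stop at a graph that is not an I-map. We first show that no fixed lookahead removes this difficulty.

**Proposition 5** *There is a constant $c>0$ such that, for every $k\ge3$, some strictly positive PDM has the following properties. Each embedded PI submodel, in the sense of [7], has three colored links. Yet ML with lookahead $k$, exact entropies and any threshold in $[0,c)$ does not return an I-map.*

Proof:

Let $L=k+1$ and take indices modulo $L$. The variables are $u_i=(a_i,b_i)$ and $x_i$, where $a_i,b_i,x_i\in\{-1,1\}$. Put $T_i=\{u_i,x_i,u_{i+1}\}$ and
$$P\propto\prod_i\left(1+\tfrac12a_ix_ib_{i+1}\right).$$
Each sign occurs in exactly one factor. The marginal of a set $A$ of variables is therefore proportional to the product of the factors with $T_i\subseteq A$.

All pairs of variables are thus independent. In a collectively dependent set $A$ with $|A|\ge3$, every pair must lie in some $T_i\subseteq A$. Then $A$ contains some $x_i$, which forces $A=T_i$. So the embedded PI submodels are the triples $T_i$, each with three colored links.

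For an absolute constant $c>0$ we have
$$H(A)=\sum_{v\in A}H(v)-c\,|\{i:T_i\subseteq A\}|.$$
In a junction tree, a complete triple lies in one more clique than separators. Hence the entropy of a chordal network is $\sum_vH(v)$ minus $c$ times the number of complete triples $T_i$.

The triples share no links, so sets of one or two links gain nothing. ML adds the triples one at a time until $L-1$ are present. The last triple would close the cycle $u_0,\dots,u_{L-1}$. A chordal graph containing this cycle has at least $L-3$ of its chords, and none is present. Any further gain therefore needs at least $L>k$ links. ML halts with one $x_i$ isolated, so its output is not an I-map. □

The scopes $T_i$ also have three colored links under Definition 2. The failure thus does not depend on the coloring convention. It arises because links needed only for chordality are charged to the lookahead. ML also does unnecessary work, since it enumerates links separately even when their ends are already known to belong together.

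We propose a *star lookahead* algorithm (SL) with three stages. The first finds a set $star(v)\supseteq b(v)$ for each $v$, by the greedy conditioning used in [2, 5, 14]. The second eliminates variables one at a time, looking ahead by $m-1$ whole stars. The third removes superfluous links by the usual backward search [1, 11].

During the second stage, $R$ is the set of variables not yet eliminated, and $F(v)$ is the set of neighbors of $v$ in the current graph $G$ that lie in $R$. For $u\in R$, put $\pi(u)=\{u\}$. For an eliminated $u$, let $\pi(u)$ be the set of nodes of $R$ joined to $u$ by a path in $G$ whose other nodes are all eliminated. Put $\pi(Y)=\bigcup_{u\in Y}\pi(u)$.

Let $\mathcal Y$ be the family of unions of $m-1$ stars, with repetition allowed. A set $S$ with $F(v)\subseteq S\subseteq R\setminus\{v\}$ *passes* for $v$ if
$$I(v;\pi(Y)|S)=0\quad\text{for all }Y\in\mathcal Y.$$
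The *candidates* for $v$ are the sets $\big((F(v)\cup star(v)\cup Y)\cap R\big)\setminus\{v\}$ with $Y\in\mathcal Y$.

```
Algorithm SL
Input: variables V, an integer m ≥ 2, a threshold δ ≥ 0.
begin
1   for each v in V do
2      T := ∅;
3      while some u ≠ v has I(v;u|T) > δ do add u to T;
4      star(v) := T ∪ {v};
5   h := m * (size of the largest star);
6   G := empty graph on V;  R := V;  mark every variable;
7   while R ≠ ∅ do
8      if some v in R is marked then unmark v, S := probe(v);
9      else choose any v in R, S := grow(v);
10     if S ≠ fail then make S ∪ {v} complete in G,
          remove v from R, and mark every member of S;
11  while G has a link (u,v) whose common neighbors form
       a complete set C with I(u;v|C) = 0 do delete (u,v);
12  return G;
end

Function probe(v)
1   if |F(v)| ≥ h then return fail;
2   S := the first candidate for v;
3   for each further candidate S' do
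4      if I(v;S|S') = 0 then S := S';
5   if S does not pass for v then return fail;
6   S := trim(v,S);
7   if |S| < h then return S else return fail;

Function grow(v)
1   S := F(v);
2   while some union Y of m-1 stars has I(v;π(Y)|S) > 0 do
3      add π(Y) \ {v} to S;
4   return trim(v,S);

Function trim(v,S)
1   for each u in S \ F(v) do
2      if I(v;u|S\{u}) = 0 then remove u from S;
3   return S;
```

The function *probe* looks for a small set that shields $v$ from the rest of $R$. It keeps one current candidate and checks only the last survivor against all of $\mathcal Y$. This takes about $2|\mathcal Y|$ tests, whereas checking every candidate would take $|\mathcal Y|^2$. A variable whose probe fails is tried again only after one of its neighbors is eliminated. The function *grow* is used when no marked variable is left.

## 4 PROPERTY

Which models does SL learn, and how large do its tests become? Our main result is the following.

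**Theorem 6** *Let $M$ have a factorization of spread at most $m$ at level $\delta$.*

*(a) SL returns a minimal chordal I-map of $M$. It needs $O(tN^m)$ tests, where $t$ is the size of its largest test.*

*(b) Suppose also that $\delta>0$, $M$ is strictly positive, $G_M$ is chordal, and the scopes are the cliques of $G_M$. Then SL returns $G_M$, and*
$$t\le\left(m\left(1+\frac{\ln q}{\delta}\right)+1\right)^2 .$$

Part (a) allows zero probabilities and arbitrary cycles among the scopes. Part (b) allows unbounded degrees and arbitrarily weak colored links. We count the tests in section 5. The rest of the proof uses two lemmas. The first is the classical maximum entropy property together with a direct consequence. Related reductions of a large independence statement to small ones appear in [4, 5].

**Lemma 7** *Let $P$ have a factorization with scopes $E$.*

*(i) If a distribution $Q$ has the same marginal as $P$ on every scope, then $H(Q)\le H(P)$.*

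*(ii) Let $K,S,B$ partition $V$. If $I(e\cap K;e\cap B|S)=0$ for every $e\in E$, then $I(K;B|S)=0$.*

Proof:

(i) If $Q(x)>0$, then $P(x_e)>0$, and hence $\psi_e(x_e)>0$, for every $e$. Thus $\ln P=\sum_e\ln\psi_e$ is finite on the support of $Q$ and has the same expectation under $Q$ and $P$. Gibbs' inequality gives $H(Q)\le-\mathbb E_Q\ln P=H(P)$.

(ii) Take $Q=P(S)P(K|S)P(B|S)$. By hypothesis it agrees with $P$ on each $e\cup S$. Since $H(Q)=H(P)+I(K;B|S)$, the claim follows from (i). □

Call $S\subseteq R\setminus\{v\}$ a *blanket* of $v$ if $I(v;R|S)=0$. Write $S_z$ for the set with which $z$ was eliminated. We record three observations.

First, $star(v)\supseteq b(v)$. Indeed, when line 3 ends, every $u\notin star(v)$ has $I(v;u|T)\le\delta$.

Second, the neighbors of $z$ that remained in $R$ at its elimination are exactly $S_z$, and $z$ receives no link afterwards. It follows that *each $\pi(u)$ is complete in $G$*. This is the fill path argument of [16]. Join two members of $\pi(u)$ by a shortest path whose inner nodes are eliminated. If it has an inner node, let $z$ be the one eliminated first. Both path neighbors of $z$ lie in $S_z$, so they are adjacent and the path can be shortened.

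Third, if $S$ is a blanket and $u\in S$, the chain rule gives
$$I(v;R|S\setminus\{u\})=I(v;u|S\setminus\{u\}).$$
So *trim* removes a variable it examines exactly when the remaining set is still a blanket.

**Lemma 8** *Assume the hypothesis of Theorem 6, and suppose that each set $S_z$ used so far was a blanket when it was used. Let $F(v)\subseteq S\subseteq R\setminus\{v\}$. Then $S$ passes for $v$ iff it is a blanket of $v$.*

Proof:

A blanket passes because $\pi(Y)\subseteq R$. Conversely, let $S$ pass. The chain rule gives
$$P(V)=P(R)\prod_{z\notin R}P(z|S_z).\tag{1}$$
By (F1), the graph $G^+$ obtained from $G$ by completing $R$ is an I-map. Put
$$K=\{u:v\in\pi(u)\},\qquad B=V\setminus(K\cup S).$$
Note that $K\cap R=\{v\}$.

Let $w$ be a neighbor of some $z\in K\setminus\{v\}$. If $w$ is eliminated, then $\pi(w)=\pi(z)$, so $w\in K$. Otherwise $w$ and $v$ both lie in $\pi(z)$, which is complete in $G$, so $w\in F(v)\cup\{v\}$. Hence $S\cup\{v\}$ separates $K\setminus\{v\}$ from $B$ in $G^+$.

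Now fix $Y\in\mathcal Y$ and put $Z=(S\cup\pi(Y))\setminus\{v\}$. Every $u\in(Y\cap B)\setminus Z$ is eliminated. A path from $u$ to $v$ first meets $R$ at a node of $\pi(u)$, and this node is not $v$ because $u\notin K$. Hence $Z$ separates $v$ from $(Y\cap B)\setminus Z$ in $G^+$.

These two separations and the passing of $S$ give
$$I(K;Y\cap B|S)\le I(v;\pi(Y)|S)+I(v;Y\cap B|Z)+I(K\setminus\{v\};B|S\cup\{v\})=0.\tag{2}$$

Every variable lies in some $Y\in\mathcal Y$. So (2) implies $I(z;u|S)=0$ for all $z\in K$ and $u\in B$, and no black link joins $K$ to $B$.

Let a scope $e$ contain some $z\in K$. By the bound on the spread, $e\subseteq b(z)\cup Y$ for some $Y\in\mathcal Y$. Since $b(z)$ misses $B$, we have $e\cap B\subseteq Y\cap B$. Then (2) gives $I(e\cap K;e\cap B|S)=0$. The same equality is trivial for scopes that miss $K$. By Lemma 7, $I(K;B|S)=0$, so $S$ is a blanket. □

Proof of Theorem 6(a):

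Every round of *grow* enlarges $S$, and every iteration of line 7 unmarks or eliminates a variable. Marks are renewed only at eliminations, so SL halts.

Both *probe* and *grow* trim only sets that pass. By Lemma 8, the third observation and induction, every $S_z$ is a blanket when it is used. When $R$ is empty, (1) and (F1) show that $G$ is an I-map. The elimination order and (F3) show that $G$ is chordal.

Consider a chordal I-map $G$ and a link $(u,v)$ whose common neighbors form a complete set $C$. We claim that deleting the link leaves an I-map iff $I(u;v|C)=0$.

Suppose that $I(u;v|C)=0$. The only clique containing the link is $C\cup\{u,v\}$. Take it as the root in (F1). Its marginal splits into factors on $C\cup\{u\}$ and $C\cup\{v\}$, so the smaller graph is an I-map. Conversely, $C$ separates $u$ from $v$ after the deletion. Otherwise a shortest path avoiding $C$, together with the link, would be a chordless cycle of length at least four in $G$. This proves the claim.

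Line 11 therefore keeps $G$ a chordal I-map. If a proper chordal subgraph $G'$ of the output were an I-map, (F4) would supply a link whose deletion leaves a chordal supergraph of $G'$. That supergraph is an I-map, so line 11 would not have ended. □

Proof of Theorem 6(b):

Let $J$ be the graph on $R$ whose links are those of $G_M$ and $G$ within $R$. Write $J(v)$ for the set of neighbors of $v$ in $J$.

We first show that *a set $S\supseteq F(v)$ is a blanket iff $S\supseteq J(v)$.* Suppose $S$ is a blanket. By (1) and (F1), completing $S\cup\{v\}$ and $R\setminus\{v\}$ in $G$ gives an I-map. This I-map contains $G_M$, so $S\supseteq J(v)$.

For the converse, $G^+$ contains $G_M$, so each link of $G_M$ with an eliminated end belongs to $G$. Follow a path of $G_M$ from $v$ to its next node in $R$. That node is adjacent to $v$ in $G_M$, or it lies with $v$ in some complete set $\pi(u)$. In both cases it belongs to $J(v)$. Hence any $S\supseteq J(v)$ separates $v$ from the rest of $R$ in $G_M$, and is a blanket.

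It follows that *trim*, applied to a blanket containing $F(v)$, returns exactly $J(v)$. We now maintain three invariants.

1. $J$ is chordal.
2. Every complete set of $J$ is complete in $G_M$ or lies in some $S_z$, and every $S_z$ has fewer than $h$ members.
3. Every simplicial node of $J$ is marked.

They hold initially. Each clique of $G_M$ is covered by $m$ stars, so invariant 2 implies that complete sets of $J$ have at most $h$ members. By invariants 1 and 3, some variable is marked whenever $R\neq\emptyset$. Thus *grow* is not called while the invariants hold.

*A probe of a simplicial node succeeds.* Let $v$ be simplicial in $J$. Then $|F(v)|\le|J(v)|<h$. If $J(v)\cup\{v\}$ lies in some $S_z$, then $J(v)=F(v)$. Otherwise it lies in a clique of $G_M$, and hence in $star(v)\cup Y$ for some $Y\in\mathcal Y$. In both cases some candidate is a blanket, and it is adopted when its turn comes. If a blanket $S$ is later replaced by $S'$, then
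$$H(v|S')=H(v|S\cup S')=H(v|R\setminus\{v\}),$$
so $S'$ is a blanket too. The last survivor therefore passes, and *probe* returns $J(v)$. In particular, a failed probe preserves invariant 3.

*A successful probe preserves the invariants, even if $v$ is not simplicial.* The new graph $J'$ is obtained by completing $S_v=J(v)$ and deleting $v$. In a junction tree of $J$, merge all cliques containing $v$ into their union, and delete $v$ from it. The result is a tree of complete sets for $J'$ as in (F3). Its sets are $S_v$ and old cliques. Since $|S_v|<h$, invariants 1 and 2 hold.

All members of $S_v$ become marked. Suppose some $u\notin S_v$ is simplicial in $J'$ but not in $J$. Then it has neighbors $a,b\in S_v$ that are not adjacent in $J$. The cycle $u,a,v,b$ is chordless in $J$, which is impossible. So invariant 3 holds.

It remains to bound $t$. Each addition in line 3 of SL lowers $H(v|T)$ by more than $\delta$. Hence stars have at most $1+(\ln q)/\delta$ members, and $h\le m(1+(\ln q)/\delta)$.

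A tested candidate has at most $2h$ members, and two candidates together have at most $3h$. Each $\pi(u)$ is complete in $J$, so $|\pi(Y)|\le h^2$. Tests in the first and third stages have size at most $h+1$. Thus $t\le(h+1)^2$.

Finally, the output is a minimal chordal I-map that contains the chordal I-map $G_M$. It therefore equals $G_M$. □

## 5 COMPLEXITY ANALYSIS

We now count the tests in Theorem 6. Note that $|\mathcal Y|\le N^{m-1}$ and $t\le N\le N^{m-1}$.

The first stage makes $O(tN^2)$ tests. In the second stage, each elimination marks fewer than $t$ variables, so there are $O(tN)$ probes. Each makes at most $2|\mathcal Y|+t$ tests. There are at most $N$ calls of *grow*, each making at most $t|\mathcal Y|+t$ tests.

The third stage begins with fewer than $tN$ links. A link needs a new test only when its set of common neighbors changes, and a deletion changes this set for fewer than $2t$ links. This stage thus needs $O(t^2N)$ tests. The total is $O(tN^m)$, which completes the proof of Theorem 6.

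Table 1 compares the exponents, using Proposition 4.

Table 1: Exponent of $N$ with at most $k$ colored links per submodel.

| $k$ | 2 | 3 | 6 | 10 | 45 |
|---|---|---|---|---|---|
| ML, as bounded in [7] | 6 | 8 | 14 | 22 | 92 |
| SL | 2 | 3 | 4 | 5 | 10 |

Part (a) does not bound $t$ in advance, just as [7] does not bound the cliques that ML builds. The next theorem shows that no such bound is possible at this cost when $\delta=0$. It also shows that the exponent in part (b) is optimal. Its first part is the familiar hidden parity argument [8]. For yes/no tests on faithful models, a bound related to its second part is given in [10].

**Theorem 9** *Let $2\le r\le t\le N-2$. Consider a possibly randomized learner that may request the exact marginal of any $t$ variables, and that returns $G_M$ with probability at least $1/2$. It needs at least $\frac12(N/t)^r-1$ requests in the worst case on each of the following classes of strictly positive PDMs.*

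*(a) Models in which $G_M$ consists of one clique of $r$ variables and isolated nodes.*

*(b) Models in which $G_M$ is chordal with cliques of $r+1$ variables, every link is black at level $0$, and the mutual information of every pair exceeds an absolute positive constant.*

Proof:

Let $Q$ be a set of $r$ variables. For (a), use variables $z_v\in\{-1,1\}$, put $\chi=\prod_{v\in Q}z_v$, and take $P_Q\propto1+\frac12\chi$. On any set not containing $Q$, this agrees with the uniform distribution, which we call the reference model.

For (b), let each variable be a pair of signs $(y_v,z_v)$, and take
$$P_Q\propto\prod_{v\in V}\left(1+\tfrac12y_v\chi\right).$$
Up to an additive constant, $\ln P_Q$ is a nonzero multiple of $\sum_vy_v\chi$. So $G_M$ consists of all links that meet $Q$. It is chordal, with cliques $Q\cup\{v\}$ for $v\notin Q$.

Any two signs $y_u,y_v$ are unbiased and have covariance $1/4$. If $(u,v)$ is a link and $S$ avoids both ends, then $S$ does not contain $Q$, and
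$$\mathrm{Cov}(y_u,y_v|S)=\tfrac14\mathrm{Var}(\chi|S)>0.$$
Thus $P_Q$ belongs to class (b). For its reference model, replace $\chi$ by a hidden fair sign independent of all $z_v$. Again $P_Q$ agrees with the reference model on every set not containing $Q$.

Fix the random choices of a learner that makes at most $p$ requests, and run it on the reference model for at most $p$ requests. Choose $Q$ uniformly. The run on $P_Q$ is the same unless one of these requests contains $Q$, which has probability at most $p(t/N)^r$. The reference output is correct for at most one $Q$, which is chosen with probability at most $(t/N)^r$. Averaging over the random choices gives $(p+1)(t/N)^r\ge1/2$. □

Take $r=m(k)$ in (a). These models have at most $k$ colored links and satisfy Theorem 6(b). So the exponent $m(k)$ is optimal for every $k\ge1$ among learners that use marginals of bounded size.

The models in (b) have no PI submodel in the sense of [7], yet $r$ is arbitrary. Neither marginal dependence of fixed strength nor merely nonzero conditional dependence can therefore replace the black links of Theorem 6(b).

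## 6 IMPLEMENTATION WITH FINITE DATA

For models of bounded degree, we can dispense with exact tests, chordality and strict positivity while keeping the tests small. Run lines 1 to 4 of SL. Then call $grow(v)$ for every $v$, with $R=V$ and $F(v)=\emptyset$ throughout, and link $v$ to the set returned. In every test, report dependence iff the conditional mutual information of the empirical distribution exceeds a threshold $\theta$. We call this procedure *local SL*.

**Theorem 10** *Fix $q,\Delta,m$ and $\delta,\varepsilon>0$. There is a threshold $\theta>0$ with the following property. Let $M$ have a factorization of spread at most $m$ at level $\delta$, in which each variable shares a scope with at most $\Delta$ others. Suppose that $I(u;v|V\setminus\{u,v\})\ge\varepsilon$ whenever $u$ and $v$ share a scope.*

*Then, for $0<\beta<1$, a dataset of $n=O(\log(N/\beta))$ independent cases suffices for local SL to return the minimal I-map in time $O(nN^m)$, with probability at least $1-\beta$. The constants depend only on the five fixed parameters.*

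The spread never exceeds a bound $r\ge2$ on the scope size. So the exponent is never worse than that of [5], whose greedy scheme we follow. Unlike [5, 9], we need no upper bound on the potentials, and factors may vanish. This comes from the following stable form of Lemma 7.

**Lemma 11** *There is a constant $C=C(q,\Delta)$ such that the following holds for every factorization in which each variable shares a scope with at most $\Delta$ others. If $v\notin S$ and $I(v;e|S)\le\tau$ for every scope $e\ni v$, then $I(v;V|S)\le C\tau^{1/4}$.*

Proof:

We use Hoffman's error bound [6]. For each matrix $A$ there is a constant $c_A$ such that, whenever $\{y\ge0:Ay=a\}$ is nonempty, every $y'\ge0$ lies within $\ell_1$ distance $c_A\|Ay'-a\|_1$ of this set.

Let $D$ be the set of variables outside $S\cup\{v\}$ that share a scope with $v$. By (F1), $I(v;V|S)=I(v;D|S)$, so we may assume $D\ne\emptyset$. Fix a value $\sigma$ of $S$ with positive probability. Let $p$ be the distribution of $\{v\}\cup D$ given $\sigma$. Summing out the other variables shows that $p$ factorizes over $D$ and the sets $e\setminus S$ with $e\ni v$.

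Let $A$ be the 0/1 matrix that computes the marginals on these sets. Only finitely many such matrices occur for given $q$ and $\Delta$. Let $c^*$ be the largest of their Hoffman constants.

Put $p'=p(v)p(D)$. It has the same marginal on $D$ as $p$. By Hoffman's bound and Pinsker's inequality, there is a distribution $p''$ with $Ap''=Ap$ and
$$\|p''-p'\|_1\le c^*\sum_{e\ni v}\sqrt{2I(v;e|S=\sigma)}.$$
Lemma 7(i) gives $H(p'')\le H(p)$.

On $(0,1]$ we have $|1+\ln x|\le x^{-1/2}$, and hence $|x\ln x-y\ln y|\le2\sqrt{|x-y|}$ on $[0,1]$. By the Cauchy–Schwarz inequality,
$$I(v;D|S=\sigma)=H(p')-H(p)\le H(p')-H(p'')\le2\sqrt{q^{\Delta+1}\|p''-p'\|_1}.$$
At most $2^\Delta$ scopes contain $v$. Averaging over $\sigma$ and applying Jensen's inequality twice gives
$$I(v;D|S)\le2\left(q^{\Delta+1}c^*2^\Delta\sqrt{2\tau}\right)^{1/2}.\qquad\square$$

Proof of Theorem 10:

Call two variables neighbors if they share a scope. The graph of neighbors is an I-map by (F1). By the hypothesis on $\varepsilon$, every I-map contains it. So it is the unique minimal I-map.

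Choose $\tau>0$ with $C\tau^{1/4}<\varepsilon$, and put
$$\theta=\tfrac12\min(\delta,\varepsilon,\tau),\qquad d=\lceil2(\ln q)/\theta\rceil,\qquad t=1+(m-1)(d+1)^2 .$$
The marginals on at most $t$ variables have at most $(qN+1)^t$ entries in total. By Hoeffding's inequality and uniform continuity of entropy, $n=O(\log(N/\beta))$ cases make every estimate in a test of size at most $t$ accurate to within $\theta/2$, with probability at least $1-\beta$. Assume this event.

A reported dependence then has true value above $\theta/2$. A reported independence has true value below $\min(\delta,\varepsilon,\tau)$. Each addition to $T$ or $S$ lowers the conditional entropy of $v$ by more than $\theta/2$. By induction along the run, each loop makes at most $d$ additions, stars have at most $d+1$ members, and no test has size above $t$. Also, $star(v)\supseteq b(v)$. There are $O(N^m)$ tests, each taking time $O(n)$.

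Consider $S$ when the loop of $grow(v)$ ends. Then $I(v;Y|S)<\min(\delta,\tau)$ for all $Y\in\mathcal Y$. Every variable lies in some $Y$, so $S$ contains $b(v)\setminus\{v\}$. For each scope $e\ni v$, the set $e\setminus(S\cup\{v\})$ therefore lies in some $Y$, and $I(v;e|S)\le\tau$. By Lemma 11, $I(v;V|S)<\varepsilon$. A neighbor $u\notin S$ would give
$$I(v;V|S)\ge I(v;u|V\setminus\{u,v\})\ge\varepsilon,$$
so $S$ contains every neighbor of $v$.

While $S$ contains all neighbors, any other $u\in S$ has $I(v;u|S\setminus\{u\})=0$, and *trim* removes it. For a neighbor $u$,
$$I(v;u|S\setminus\{u\})=H(v|S\setminus\{u\})-H(v|V\setminus\{v\})\ge I(v;u|V\setminus\{u,v\})\ge\varepsilon,$$
so *trim* keeps it. Thus $grow(v)$ returns exactly the neighbors of $v$. □

We illustrate the gain with an example. Fix $g\ge2$ and take two groups of $g$ variables, each variable being a pair of signs $(y,z)$. Within a group, the signs $y$ are independent copies of a hidden fair sign, each flipped with probability $1/4$. The two hidden signs are independent. Independently of all these, the $2g$ signs $z$ have distribution proportional to $1+\frac12\prod z$. Let the domain consist of $N/(2g)$ independent copies of this submodel, with its variables in unknown order.

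Each submodel has $g^2$ colored links, and no proper subset of it shows any dependence between the two groups. The theorem of [7] prescribes $k=g^2$, with exponent $2g^2+2$. The bound of [5] has exponent $2g$. However, the covariance calculation in Theorem 9 shows that links within a group are black at a positive level depending only on $g$. The spread is therefore 2. Local SL learns the domain in time $O(N^2\log N)$ for every fixed $g$.

## 7 CONCLUSION

A search that charges every link to its lookahead can miss even a PI submodel of three variables. We have presented an algorithm that looks ahead by stars instead. With black links defined to survive conditioning, it returns a minimal chordal I-map, and for $k$ colored links per factor it lowers the exponent from $2k+2$ to $\lfloor(1+\sqrt{8k+1})/2\rfloor$. More generally, the exponent is the spread, which can stay at 2 while the submodels and their numbers of colored links grow.

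For black links of fixed strength, we have bounded the test size for strictly positive decomposable models and, from finite data, for models of bounded degree whose links have a fixed margin. In both settings the exponent is optimal among learners that inspect marginals of bounded size. The lower bounds do not cover arbitrary computations on the raw cases. The constants in Theorem 10 are large, and we have not evaluated the algorithm experimentally.
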